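# On-line Vector Covering Has Competitive Ratio d + Θ(1)

Claude

*Autonomous unpublished manuscript*

**Abstract**

In on-line vector covering, vectors from $[0,1]^d$ arrive one at a time and are assigned irrevocably to bins. The aim is to maximize the number of bins whose load is at least one in every coordinate. The best published bounds place the optimal asymptotic competitive ratio between $d+1$ and $2d$.

We determine this ratio up to an additive constant. For every $d\ge2$ we give a deterministic algorithm with asymptotic competitive ratio at most $d+C$, where $C=2^{26}$. The constant is not optimized, and the guarantee is better than $2d$ once $d>C$. We also show that $d+1$ is not the right answer in general: for every $d\ge4$, every deterministic or randomized on-line algorithm has asymptotic competitive ratio at least $d+1+1/490$.

**Keywords.** On-line algorithm, competitive analysis, worst case ratio, vector covering, bin covering, derandomization.

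## 1 Introduction

**Problem statement.** An instance of $d$-dimensional *vector covering* is a list $X$ of vectors in $[0,1]^d$, called *items*, which are to be distributed among bins. A bin is *covered* if its items add up to at least one in each coordinate. We write $\mathrm{OPT}(X)$ for the largest number of bins that can be covered.

**Approximation algorithms.** An *on-line* algorithm has to place each item for good before it sees the next one. Let $A(X)$ be the number of bins that algorithm $A$ covers on list $X$. If $A$ is randomized, the list is fixed in advance and $A(X)$ denotes the expectation. The *asymptotic worst case ratio* of $A$ is

$$R_A=\liminf_{k\to\infty}\ \inf\{A(X)/k \mid \mathrm{OPT}(X)=k\},$$

and $1/R_A$ is its *asymptotic competitive ratio*. The dimension is fixed when the limit is taken.

**Known results.** In one dimension, the greedy algorithm of Assmann, Johnson, Kleitman and Leung [2] has worst case ratio $1/2$, and Csirik and Totik [6] showed that this is optimal.

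For $d\ge2$, Alon, Azar, Csirik, Epstein, Sevastianov, Vestjens and Woeginger [1] obtained worst case ratios arbitrarily close to $1/(2d)$. Their algorithm gives each coordinate about a $1/d$ fraction of the input and then runs the greedy algorithm in each coordinate. They also proved that $R_A\le 1/(d+\frac12)$ for every on-line algorithm. They asked for the true threshold, and expected it to lie nearer to $1/(2d)$.

Balogh, Epstein and Levin [4] strengthened the negative result to $R_A\le1/(d+1)$. They also showed that the optimal competitive ratio is $d$ for items with small components. For unrestricted items we know of no published improvement on the algorithm of [1].

**New results.** We improve the bounds on both sides.

(1) For every $d\ge2$, there is a deterministic on-line algorithm with
$$A(X)\ \ge\ \frac{\mathrm{OPT}(X)}{d+2^{26}}-O(d^3)$$
on every list $X$ (Theorem 5.3).

(2) For every $d\ge4$, every deterministic or randomized on-line algorithm satisfies $R_A\le 1/(d+1+\frac1{490})$ (Theorem 6.2).

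The optimal asymptotic competitive ratio is therefore $d+\Theta(1)$, with or without randomization. Large components cost a factor of two in one dimension, but only a bounded additive term as $d$ grows. Result (1) answers the question of [1] up to this term, contrary to the expectation expressed there. It improves on $1/(2d)$ only for $d>2^{26}$. Result (2) improves on [4] in every dimension from four on.

**Other related results.** Off-line, the problem can be approximated within a factor $O(\log d)$ [1]. Hardness results are due to Ray [10] and Sandeep [11].

For items in $\{0,1\}^d$, the on-line problem is known as *disjoint set covers*. Emek, Goldbraikh and Kantor [7] gave a randomized $O(\log^2d)$-competitive algorithm for it, and Bienkowski, Byrka and Jeż [5] gave a deterministic one. We borrow two ideas from these papers. One is to spread an item uniformly over a dyadic range of bins. The other is that a coordinate far ahead of the others can afford to lose the items that are large in those others. Our size classes go back to the Harmonic algorithm of Lee and Lee [8].

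**Organization of the paper.** Notation is fixed in Section 2. Section 3 provides a rule that turns fractional decisions into deterministic ones. The algorithm is described in Section 4 and analyzed in Section 5. Section 6 proves the lower bound, and Section 7 lists open questions.

## 2 Notation

The $j$-th component of an item $x$ is $x(j)$. As in [1], $D_j(X)$ is the sum of the $j$-th components in $X$, and $q(X)=\min_jD_j(X)$. Thus $\mathrm{OPT}(X)\le q(X)$.

Bins are numbered $1,2,\dots$. A bin is *$j$-covered* if its load in coordinate $j$ is at least one, and *$j$-uncovered* otherwise. We write $\log$ for the binary logarithm and $\ln$ for the natural one.

## 3 An Auxiliary Problem: On-line Rounding of Shares

Fix a real $\rho>1$ and a countable set of *accounts*. Account $i$ has a weight $\pi_i>0$, and $\sum_i\pi_i\le1$.

In each round we must choose one action from a finite nonempty set. Action $a$ comes with a *share* $\beta(a)\ge0$ and with a *gain* $g_i(a)\in[0,1]$ for each account $i$. The shares add up to at most $\rho-1$. All these data are revealed at the start of the round and may depend on earlier choices. The *entitlement* of account $i$ in the round is

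$$\frac1\rho\sum_a\beta(a)g_i(a).$$

The following theorem is an instance of the method of pessimistic estimators [9]; see [5] for its use in on-line algorithms. We prove the form that we need.

**Theorem 3.1** *There is a deterministic on-line rule under which, after any number of rounds, the total gain of every account $i$ is at least its total entitlement minus $\rho\ln(1/\pi_i)$.*

**Proof.** Raising a share cannot lower an entitlement, so we may assume that the shares add up to exactly $\rho-1$. Let $\bar g_i$ be the mean of $g_i(a)$ under the distribution $\beta(a)/(\rho-1)$.

We maintain numbers $w_i$, initially equal to $\pi_i$. Choosing action $a$ multiplies $w_i$ by
$$\frac{1-g_i(a)/\rho}{1-\bar g_i/\rho}.$$
This factor has mean one. Hence some action does not increase $\sum_iw_i$, and we choose such an action. Then $w_i\le1$ at all times.

Let $g_i^t$ be the gain obtained in round $t$. Taking logarithms and using $y\le-\ln(1-y)\le y/(1-y)$, we get
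$$\sum_t\frac{\bar g_i^t}{\rho}\ \le\ \sum_t\frac{g_i^t}{\rho-1}+\ln\frac1{\pi_i}.$$
The entitlement in round $t$ is $(\rho-1)\bar g_i^t/\rho$, so multiplying by $\rho-1$ finishes the proof. ∎

## 4 An On-line Algorithm with Worst Case Ratio 1/(d+C)

We begin with the idea. A coordinate $j$ that covers bins greedily needs a share of $1+O(x(j))$ of each item $x$, where the second term pays for overfilling. These second terms may add up to about $d$.

To avoid this cost, we group the coordinates into levels by the size of their totals. A bounded total share of every item is spread uniformly over ranges of bins, one range per level. Such a *pool* helps all coordinates of its level at once and gives them a small lead. When an item with large components arrives, most coordinates of high level can then give up part of their shares. The freed shares pay for overfilling and for larger pools, which take over before the leads are used up.

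Throughout Sections 4 and 5 we put
$$r_0=2^{24},\qquad \rho=d+2^{26},\qquad u_0=\lceil3\log\rho\rceil,\qquad U_0=2^{u_0}.$$
The algorithm pretends that the first $2U_0$ bins are covered from the start. These bins are left out of the final count.

**Targets and levels.** If $X'$ is the list processed so far, the *target* of coordinate $j$ is
$$Y_j=U_0+D_j(X')/\rho,$$
and its *level* is $\lfloor\log Y_j\rfloor$. An item raises a target by less than one, so no level is skipped. Let $N_w$ be the number of coordinates of level at least $w$. It never decreases over time.

Each item is handled in one round. During a round, targets and levels have the values they had before the item arrived.

**Actions.** Let $\Gamma=\{1,\frac12,\dots,2^{-\lceil\log d\rceil}\}$ and $K=|\Gamma|$. The *class* $\hat x(j)$ is the least element of $\Gamma$ that is at least $x(j)$. Thus
$$\hat x(j)\le 2x(j)+1/d. \tag{1}$$
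For each coordinate $j$, a bin may receive one permanent *$j$-label* from $\Gamma$. There are two kinds of actions for an item $x$.

- The *direct action* for bin $b$ puts $x$ into bin $b$.
- The *greedy action* for coordinate $j$ puts $x$ into the $j$-uncovered bin with $j$-label $\hat x(j)$. If there is none, it first gives this label to the lowest-numbered $j$-uncovered bin that has no $j$-label.

At most $K$ bins are both $j$-uncovered and $j$-labelled. Moreover, every $j$-labelled bin precedes every $j$-uncovered bin without a $j$-label.

Call a positive integer $P$ *$j$-settled* if at most $K$ of the bins $1,\dots,P$ are $j$-uncovered. This property persists over time and passes to smaller integers.

We measure the remaining work by a potential. If bin $b$ is $j$-covered, let $\varphi_j(b)=0$. Otherwise let
$$\varphi_j(b)=\frac{\nu+\gamma}{1+\gamma},$$
where $\nu\in(0,1]$ is the load missing in coordinate $j$, and $\gamma$ is the $j$-label of $b$, or $1$ if there is no such label. Put $\Phi_j(P)=\sum_{b\le P}\varphi_j(b)$.

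**Observation 4.1** *Every action lowers $\Phi_j(P)$ by an amount in $[0,1]$. Furthermore:*

*(i) The direct action for bin $b$ lowers $\varphi_j(b)$ by at least $x(j)\varphi_j(b)/2$.*

*(ii) If $P$ is not $j$-settled, the greedy action for $j$ lowers $\Phi_j(P)$ by at least $x(j)/(1+\hat x(j))$.*

**Proof.** An action affects a single bin, whose potential lies in $[0,1]$. Neither adding load nor attaching a label raises this potential.

In (i), either the potential is zero afterwards, or it drops by $x(j)/(1+\gamma)\ge x(j)/2$.

In (ii), some $j$-uncovered bin among the first $P$ has no $j$-label. Hence the item goes to one of the first $P$ bins, and that bin has label $\gamma=\hat x(j)$. If the bin stays $j$-uncovered, the item lowers its potential by $x(j)/(1+\gamma)$. Otherwise the potential drops by at least $\gamma/(1+\gamma)\ge x(j)/(1+\gamma)$. ∎

**Pools and credits.** Let $\psi(N)=(N+1)^{-1/4}$. In every round, the *basic pool* of level $w\ge u_0$ is
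$$\sigma_w=r_0\bigl(\psi(N_{w+2})-\psi(N_w)\bigr)\ \ge\ 0. \tag{2}$$
When coordinate $j$ reaches level $u$, it obtains a *credit* $c_j(u)$. We set $c_j(u_0)=1$. For $u>u_0$ we set
$$c_j(u)=\min\{1,\ 2^{-10}\sigma^*\}, \tag{3}$$
where $\sigma^*$ is the least value of $\sigma_{u-1}$ over the rounds in which $j$ had level $u-1$.

**The algorithm.** Algorithm $A$ handles an item $x$ as follows.

(S0) Give each level $w\ge u_0$ the pool $\sigma_w$. Call a coordinate $k$ of level $w$ *heavy* if $N_w\ge r_0$ and $x(k)>N_w^{-2}$. If no coordinate is heavy, go to (S2).

(S1) Let $v$ be the lowest level of a heavy coordinate, and put
$$r=N_v,\qquad L=\lceil7\log r\rceil,\qquad B=\frac r{4L}.$$
The pair $(v,r)$ is the *signature* of the round. Add $B$ to the pool of each of the levels $v,\dots,v+L-1$. In this round, a coordinate $j$ of level $u$ is called *remote* if $u\ge v+L$. It is called *supported* if $v\le u<v+L$ and $c_j(u)B\ge128$.

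(S2) Give the greedy action for $j$ the share $(1+\hat x(j))/4$ if $j$ is remote or supported, and the share $1+\hat x(j)$ otherwise. Divide the pool of each level $w$ equally among the direct actions for the bins $1,\dots,2^{w+2}$. The share of a direct action is the total it receives from all levels.

(S3) Choose an action by the rule of Theorem 3.1. The accounts are the integer triples $(j,p,P)$ with $1\le j\le d$, $p\ge U_0$ and $1\le P\le4p$. Such an account has weight $1/(4dp^3)$. It is *active* in the rounds with $Y_j\ge p$. In these rounds its gain from an action is the resulting decrease of $\Phi_j(P)$, and in other rounds its gains are zero.

The weights add up to $\sum_{p\ge U_0}p^{-2}<1$. In each round, finitely many actions have a positive share and finitely many accounts are active. To justify (S3) it remains to bound the sum of the shares. The main point is that on a crowded level, most coordinates have a large credit.

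**Lemma 4.2** *Consider any moment, a level $u$, and a number $r\ge N_u$. List the coordinates of level $u$ in the order in which they reached level $u-1$, using an arbitrary order for ties and for $u=u_0$. Then the $m$-th coordinate $j$ in the list satisfies*
$$c_j(u)\ \ge\ \min\{1,\ 2^{10}mr^{-5/4}\}\ \ge\ r^{-5/4}.$$

**Proof.** We may assume $u>u_0$. Consider a past round in which $j$ had level $u-1$. The first $m$ coordinates of the list had already reached level $u-1$, and none of them had passed level $u$. So in that round $N_{u-1}\ge N_{u+1}+m$.

In that round we also had $N_{u+1}+m\le r$, because this inequality holds now and $N_{u+1}$ never decreases. Since $\psi$ is decreasing and convex,
$$\sigma_{u-1}\ \ge\ r_0\,m\,|\psi'(r)|\ =\ \frac{r_0m}{4}(r+1)^{-5/4}\ \ge\ 2^{20}mr^{-5/4}.$$
Now apply (3). ∎

**Lemma 4.3** *In every round, the shares add up to at most $\rho-1$.*

**Proof.** The sum of the basic pools (2) telescopes and is at most $2r_0$.

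Next consider the coordinates that are not heavy. Fewer than $r_0$ coordinates have a level $w$ with $N_w<r_0$, and their classes are at most one. Every other non-heavy coordinate $j$, say of level $w$, has $\hat x(j)\le2N_w^{-2}+1/d$ by (1). If the coordinates are sorted by non-increasing level, the $i$-th one has $N_w\ge i$. Therefore
$$\sum_{j\text{ not heavy}}\hat x(j)\ \le\ r_0+2\sum_{i\ge1}i^{-2}+1\ \le\ r_0+5. \tag{4}$$
If no coordinate is heavy, the total share is thus at most $d+3r_0+5\le\rho-1$.

Now suppose that the round has signature $(v,r)$. For $r\ge2^{24}$ we have
$$4L^2\le4(7\log r+1)^2\le r^{3/4}.$$
In particular $B\ge Lr^{1/4}\ge128$. Suppose that the $m$-th coordinate on one of the levels $v,\dots,v+L-1$ is not supported. Lemma 4.2 then gives $2^{10}mr^{-5/4}B<128$, that is, $m<Lr^{1/4}/2$.

Consequently, at most $L^2r^{1/4}/2\le r/8$ of the $r$ coordinates of level at least $v$ are neither remote nor supported. Each of them has a greedy share of at most $2$, while a remote or supported coordinate has a greedy share of at most $1/2$. The greedy shares of these $r$ coordinates and the additions made in (S1) therefore sum to at most
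$$2\cdot\frac r8+\frac r2+LB=r.$$
The other $d-r$ coordinates are not heavy. By (4), the total share is again at most $d+3r_0+5$. ∎

## 5 Analysis of the Algorithm

We first show that little is lost in the rounds where a coordinate is remote. The charging argument resembles those in [5, 7].

**Lemma 5.1** *The rounds in which coordinate $j$ has level $u$ and is remote raise $Y_j$ by at most $c_j(u)2^u/4$ in total.*

**Proof.** Fix a signature $(v,r)$. The set of coordinates of level at least $v$ only grows, so it is the same $r$-element set in all rounds with this signature.

In each such round, some member of this set has level $v$ and its target rises by more than $1/(\rho r^2)$. A target rises by at most $2^{v+1}$ in total during its rounds on level $v$. Hence there are at most $2^{v+1}\rho r^3$ rounds with this signature, and they raise $Y_j$ by at most $2^{v+1}r^3$.

If $j$ has level $u$ and is remote in such a round, then $v\le u-\lceil7\log r\rceil$. In that round $N_u\le r$, so Lemma 4.2 gives $c_j(u)\ge r^{-2}$. Summing over $v$, we find that each value of $r$ that occurs contributes at most
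$$4\cdot2^ur^{-4}\ \le\ 4c_j(u)2^ur^{-2}.$$
The lemma follows because $\sum_{r\ge r_0}r^{-2}\le1/16$. ∎

The next lemma says that a credit guarantees a real lead, and that no coordinate falls behind its target.

**Lemma 5.2** *When coordinate $j$ reaches level $u$, the number $\lfloor(1+c_j(u))2^u\rfloor$ is $j$-settled. Moreover, $\lfloor Y_j\rfloor$ is $j$-settled at all times.*

**Proof.** Fix $j$. We use induction on $u$. For $u=u_0$, the first assertion holds by our convention on the first $2U_0$ bins. Assume that it holds for $u$, and put
$$U=2^u,\qquad c=c_j(u),\qquad S=cU,\qquad e=4\rho\ln U,\qquad E=5\rho\ln U.$$
Then $E\ge e+K+2$. Lemma 4.2 gives $c\ge\rho^{-5/4}$. As $U\ge\rho^3$ and $\rho\ge2^{26}$,
$$\frac ES\ \le\ 5\rho^{9/4}\,\frac{\ln U}U\ \le\ 15\rho^{-3/4}\ln\rho\ \le\ \frac1{16}. \tag{5}$$

Stop the algorithm after an initial segment $T$ of the rounds in which $j$ has level $u$. Let $z$ be the value of $Y_j$ at this moment, so that $U\le z<2U+1$. Let $P\le4U$ be an integer that is not $j$-settled at this moment. Then $P$ was not $j$-settled in any round of $T$.

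For $t\in T$, let $z^t$, $\Phi^t$ and $\sigma^t$ be the values of $Y_j$, $\Phi_j(P)$ and $\sigma_u$ at the start of round $t$. Let $y^t=x^t(j)/\rho$, where $x^t$ is the item of that round. The intervals $[z^t,z^t+y^t)$ are consecutive and shorter than one. The first starts below $U+1$ and the last ends at $z$. We will prove that
$$P>z+G,\qquad\text{where}\quad G=\sum_{t\in T}\frac{y^t\sigma^t\Phi^t}{8U}. \tag{6}$$

*Entitlements.* Consider an account $(j,p,P)$ with $U\le p\le2U$. So far it has been active exactly in the rounds $t\in T$ with $z^t\ge p$. Its error term in Theorem 3.1 is at most $\rho\ln(32dU^3)\le e$.

Let $\omega^t=1/4$ if $j$ is remote or supported in round $t$, and $\omega^t=1$ otherwise. Let $B^t\ge0$ be the amount added to the pool of level $u$ in (S1). This pool is divided among the first $4U\ge P$ bins. By Observation 4.1, the entitlement of the account in an active round $t$ is at least
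$$y^t\left(\omega^t+\frac{(\sigma^t+B^t)\Phi^t}{8U}\right). \tag{7}$$

*The potential stays large.* Fix $t\in T$ and take $p=\lfloor z^t\rfloor+1\le2U$. All active rounds of this account come after $t$, so its total gain is at most $\Phi^t$. These rounds raise $Y_j$ by at least $z-z^t-2$. By (7), the total entitlement is at least a quarter of that amount. Theorem 3.1 gives
$$\Phi^t\ \ge\ \frac{z-z^t}4-E. \tag{8}$$

*Proof of (6).* Call a round $t\in T$ *bad* if $j$ is remote in it or if $z-z^t<S/2$. By Lemma 5.1, the bad rounds raise $Y_j$ by at most $S/4+S/2$.

In every other round we claim that
$$\omega^t+\frac{B^t\Phi^t}{8U}\ge1.$$
This is clear unless $j$ is supported. If $j$ is supported, then (5) and (8) give $\Phi^t\ge S/16$, and so $B^t\Phi^t/(8U)\ge B^tc/128\ge1$.

Now take $p=U$. By (7) and the claim, the total entitlement of this account is at least
$$(z-U-1)-\tfrac34S+G.$$
Its total gain is at most the value of $\Phi_j(P)$ when $j$ reached level $u$. At that time $\lfloor U+S\rfloor$ was $j$-settled, so $P>\lfloor U+S\rfloor$ and this value was at most $K+P-\lfloor U+S\rfloor$. Theorem 3.1 and (5) yield
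$$P\ \ge\ z+G+\frac S4-(e+K+2)\ >\ z+G.$$
This proves (6).

*Conclusion.* Since $\lfloor z\rfloor\le4U$ and $G\ge0$, inequality (6) shows that $\lfloor z\rfloor$ is $j$-settled. This gives the second assertion before and after each round in which $j$ has level $u$.

Finally, suppose that $j$ reaches level $u+1$ at the end of $T$, so that $z\ge2U$. Put $c'=c_j(u+1)$, and suppose that $P=\lfloor(1+c')2U\rfloor\le4U$ is not $j$-settled. By (3), $\sigma^t\ge2^{10}c'$ for all $t\in T$. The rounds with $z^t\le3U/2$ raise $Y_j$ by at least $U/2-1\ge U/4$. In these rounds $\Phi^t\ge U/16$, by (5) and (8). Hence
$$G\ \ge\ \frac U4\cdot2^{10}c'\cdot\frac{U/16}{8U}\ =\ 2c'U.$$
Now (6) gives $P>(1+c')2U$, a contradiction. This completes the induction. ∎

**Theorem 5.3** *Let $d\ge2$ and $\rho=d+2^{26}$. On every list $X$ over $[0,1]^d$, the deterministic on-line algorithm $A$ satisfies*
$$A(X)\ \ge\ \frac{q(X)}\rho-3\rho^3.$$
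*In particular, $R_A\ge1/(d+2^{26})$.*

**Proof.** By Lemma 5.2, the number $P=\lfloor U_0+q(X)/\rho\rfloor$ is $j$-settled for every $j$ at the end of the list. Among the first $P$ bins, disregard the first $2U_0$ and the at most $dK$ bins that are uncovered in some coordinate. The remaining bins are truly covered. Their number is at least
$$q(X)/\rho-U_0-dK-1.$$
Since $U_0\le2\rho^3$ and $dK+1\le\rho^3$, the first statement follows. The second follows from $\mathrm{OPT}(X)\le q(X)$. ∎

After $n$ items, every target is at most $U_0+n$. Hence the number of active accounts and the number of actions with positive share are polynomial in $n$ and $d$. So is the number of operations on real numbers that the algorithm performs.

## 6 A Lower Bound Beyond d+1

Our construction builds on two known devices: tiny items that arrive before the scale of the input is chosen, in the spirit of Csirik and Totik [6], and components of widely different magnitudes, as in [1]. The resulting inequalities are combined by a dual solution; see [3] for this method in general. To pass the bound $d+1$ of [4], we let two coordinates catch up with a third, one after the other. Each catch-up forces the on-line algorithm to overfill its bins again.

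We first set up a general tool. Fix vectors $x^1,\dots,x^h\in[0,1]^d$ and positive integers $n_1,\dots,n_h$ with sum $n$. For a scale $M$, *batch* $t$ consists of $n_tM$ copies of $x^t$.

A *test* is a pair $(t,J)$, where $1\le t\le h$ and $J$ is a nonempty set of coordinates. A collection of batch items *meets* the test if its items from the first $t$ batches sum to at least one in every coordinate of $J$. It *exceeds* the test if all these sums are strictly greater than one. We say that the test has *value* $\lambda>0$ if, for all multiples $M$ of some fixed integer, the first $t$ batches contain $\lambda M$ disjoint collections that meet it. Necessarily $\lambda\le n$.

**Lemma 6.1** *Consider finitely many tests with values $\lambda_i$ and prices $p_i>0$. Suppose that for every collection of $s$ batch items, the tests it exceeds have total price at most $\theta s$. Then every deterministic or randomized on-line algorithm $A$ satisfies*
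$$R_A\sum_ip_i\lambda_i\ \le\ \theta n.$$

**Proof.** We may assume $R_A>0$. Fix $0<\alpha<R_A$ and a positive integer $H$. Let $M_0$ be a large scale that satisfies the divisibility requirements of all tests.

The input starts with $Q=nM_02^H$ *fillers* $(\varepsilon,\dots,\varepsilon)$, where $\varepsilon=2^{-H-1}$. For $1\le\ell\le H$, let $b_\ell$ be the expected number of bins that receive at least $2^\ell$ fillers. Then $\sum_\ell2^\ell b_\ell\le2Q$, so some $\ell$ has $2^\ell b_\ell\le2Q/H$. Put $m=2^\ell$ and $M=Q/(nm)$, which is a multiple of $M_0$. Call a bin *rich* if it has at least $m$ fillers. The expected number of rich bins is at most $2nM/H$.

After the fillers, present the batches in order at scale $M$, with all their vectors multiplied by $1-m\varepsilon$. Let $W_i$ be the expected number of bins whose batch items, taken at their original sizes, exceed test $i$. By assumption,
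$$\sum_ip_iW_i\ \le\ \theta nM. \tag{9}$$

For test $i=(t,J)$, let $X_i$ be the list obtained by stopping after batch $t$ and appending $nM$ vectors that are zero on $J$ and one elsewhere. Each of the $\lambda_iM$ collections meeting the test covers a bin, once it is given $m$ fillers and one appended vector. Thus $\mathrm{OPT}(X_i)\ge\lambda_iM$. If $M_0$ is large enough, it follows that $A(X_i)\ge\alpha\lambda_iM$.

Now take a bin that $A$ covers on $X_i$ and that is not rich. In each coordinate of $J$, its fillers contribute less than $m\varepsilon$, so its scaled batch items contribute more than $1-m\varepsilon$. Hence this bin exceeds the test. Since $A$ is on-line, its placement of the fillers and the first $t$ batches does not depend on what follows. Therefore
$$W_i\ \ge\ \alpha\lambda_iM-2nM/H.$$
Substitute this into (9), divide by $M$, and let $H\to\infty$ and $\alpha\to R_A$. ∎

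Let $d\ge4$, let $Z\ge13$ be an integer, and put $\xi_i=Z^{-i}$ for $3\le i\le d$. We use the following three batches, for which $n=147$.

| $t$ | $n_t$ | $x^t(1)$ | $x^t(2)$ | $x^t(3)$ | $x^t(4)$ | $x^t(i)$, $i\ge5$ |
|---|---|---|---|---|---|---|
| 1 | 142 | $1$ | $1/140$ | $\xi_3$ | $\xi_4$ | $\xi_i$ |
| 2 | 4 | $1$ | $1/140$ | $(1-142\xi_3)/4$ | $\xi_4$ | $\xi_i$ |
| 3 | 1 | $1$ | $1/140$ | $(1-142\xi_3)/4$ | $1-146\xi_4$ | $\xi_i$ |

The tests are as follows.

| Test | $t$ | $J$ | Price | Value |
|---|---|---|---|---|
| $T_1$ | 3 | $\{1\}$ | $2$ | $147$ |
| $T_2$ | 1 | $\{2\}$ | $7$ | $142/140$ |
| $T_3$ | 3 | $\{2\}$ | $132$ | $147/140$ |
| $T_4$ | 3 | $\{3\}$ | $3$ | $6/5$ |
| $T_5$ | 2 | $\{2,3\}$ | $2$ | $1$ |
| $T_6$ | 3 | $\{2,3,4\}$ | $2$ | $1$ |
| $V_3$ | 1 | $\{3\}$ | $Z^3$ | $142\xi_3$ |
| $V_4$ | 2 | $\{4\}$ | $Z^4$ | $146\xi_4$ |
| $V_i$, $5\le i\le d$ | 3 | $\{i\}$ | $Z^i$ | $147\xi_i$ |

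**The values.** Let $M$ be a multiple of $140Z^d$. In each of the tests $T_1,T_2,T_3,V_3,\dots,V_d$, all relevant items have the same component, whose reciprocal is an integer. Their values are therefore immediate.

For the other tests, form $M$ collections with 142 items of batch 1 and four items of batch 2. They meet $T_4$ and $T_5$. With one item of batch 3 added to each, they meet $T_6$. For $T_4$ we instead split batch 3 into groups of five. As $142\xi_3\le1/5$, this gives $M/5$ further collections that meet $T_4$.

Summing price times value, we obtain
$$\begin{aligned}\sum_ip_i\lambda_i&=294+7.1+138.6+3.6+2+2+142+146+147(d-4)\\&=147(d+1)+\tfrac3{10}.\end{aligned} \tag{10}$$

**The prices.** Consider a collection with $a$, $b$ and $c$ items from the three batches, and let $s=a+b+c$. We first show that the tests among $T_1,\dots,T_6$ that it exceeds have total price at most $s$. These six prices sum to 148, so we may assume $s\le147$. The following conditions are then necessary for exceeding the respective tests:

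- $T_1$ requires $s\ge2$, and $T_2$ requires $a\ge141$.
- Each of $T_3,T_5,T_6$ requires $s\ge141$.
- $T_4$ requires $b+c\ge5$, or else $b+c=4$ and $a\ge143$.
- $T_5$ requires $b\ge5$, or else $b=4$ and $a\ge143$.
- $T_6$ requires $c\ge2$. Indeed, $c=0$ is too small for coordinate 4, and $c=1$ would need $a+b\ge147$.

Also, a collection that exceeds $T_5$ or $T_6$ exceeds $T_4$. There are three cases.

*Case 1: $s\le140$.* Only $T_1$ and $T_4$ can be exceeded. If $T_4$ is exceeded, the price is at most $5\le s$. If only $T_1$ is exceeded, the price is $2\le s$.

*Case 2: $s\ge141$ and $a\le140$.* Test $T_2$ is not exceeded, so the price is at most $148-7=141\le s$.

*Case 3: $a\ge141$.* If $T_4$ is not exceeded, the price is at most $2+7+132=141\le s$. If $T_4$ is exceeded, then $s\ge146$. Exceeding both $T_5$ and $T_6$ would need $a+b\ge146$ and $c\ge2$, which contradicts $s\le147$. So the price is at most $146\le s$.

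It remains to include the tests $V_i$. Suppose that the collection exceeds one of them, and let $i$ be the largest such index. Then $s>Z^i$. Since $148\le Z^2$, the total price of all exceeded tests is at most
$$148+Z^3+\dots+Z^i\ \le\ (1+2/Z)Z^i\ \le\ (1+2/Z)s.$$

Thus Lemma 6.1 applies with $\theta=1+2/Z$. Dividing (10) by $n=147$ gives
$$R_A\left(d+1+\tfrac1{490}\right)\ \le\ 1+2/Z.$$
Letting $Z\to\infty$, we obtain the following theorem.

**Theorem 6.2** *For every $d\ge4$, every deterministic or randomized on-line algorithm $A$ for $d$-dimensional vector covering satisfies*
$$R_A\ \le\ \frac1{d+1+1/490}.$$
∎

## 7 Discussion

For $d\ge4$, the optimal asymptotic competitive ratio of on-line vector covering exceeds $d$ by an amount between $1+1/490$ and $2^{26}$. Several questions remain.

(Q1) Does this excess converge as $d\to\infty$, and if so, to what? We expect it to be much nearer to our lower bound than to our upper bound. Is the ratio $d+2$ attainable in every dimension?

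(Q2) The construction of Section 6 needs four coordinates. Is the lower bound of $4$ from [4] tight for $d=3$?

(Q3) How small can the additive loss in Theorem 5.3 be made while keeping the ratio $d+O(1)$?
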